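\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}

\hideLIPIcs
\nolinenumbers

\title{The Derivational Complexity of Piecewise Linear Weighted Path Orders}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Piecewise Linear Weighted Path Orders}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Rewrite systems}
\keywords{termination, weighted path order, derivational complexity, fusible numbers}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bQ}{\mathbb{Q}_{\geqslant 0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\wpo}{\mathsf{wpo}}
\newcommand{\spo}{\mathsf{spo}}
\newcommand{\lex}{\mathsf{lex}}
\newcommand{\dc}{\mathsf{dc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mk}{{\bullet}}

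\begin{document}

\maketitle

\begin{abstract}
We determine the derivational complexity of finite term rewrite systems
oriented by weighted path orders whose algebras are simple, weakly monotone
and piecewise linear on the non-negative rationals. Such a termination proof
can be checked in linear arithmetic. Nevertheless, derivation lengths reach
every level of the Hardy hierarchy below the Veblen ordinal
$\varphi_\omega(0)$, far beyond Peano arithmetic, and each system is bounded
by one of these levels. A single jump in a single unary interpretation
suffices for the lower bound. When all the piecewise linear interpretations
are continuous, derivation lengths have a multiply recursive bound.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A \emph{weighted path order} (WPO)~\cite{YKS15} compares terms by their values
in an algebra and resolves ties like a lexicographic path order. With
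arbitrary simple monotone algebras, WPOs orient exactly the simply terminating
term rewrite systems (TRSs). The derivation lengths of these systems exhaust
the Hardy hierarchy below the small Veblen ordinal~\cite{W94,L04}. A
termination tool, however, needs algebras with finite descriptions and
checkable inequalities, such as linear or max/plus interpretations on $\bN$.
Saito and Hirokawa~\cite{SH23a,SH23} obtained more from these interpretations
by showing that WPOs are semantic path orders. Their \emph{generalized} WPOs
(GWPOs) no longer need simple algebras, although they still need well-founded
ones. The approach is developed further in~\cite{SH26}.

How much of the strength of simple termination is available through checkable
algebras? The usual measure is the length of derivations. Lexicographic path
orders and Knuth--Bendix orders imply multiply recursive
bounds~\cite{W95,L01}, and the core processors of the dependency pair
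framework preserve such bounds~\cite{MS11}. Zankl, Winkler and
Middeldorp~\cite{ZWM15} passed this barrier by automating interpretations in
the ordinals below $\varepsilon_0 = \varphi_1(0)$.

In this paper we show that linear arithmetic goes much further. We keep
simplicity, give up well-foundedness, and use piecewise linear functions on
the non-negative rationals. By an observation going back to
Dershowitz~\cite{D79}, Kruskal's theorem makes this sound. For every
$k \geqslant 1$ we construct a finite TRS that is oriented by such a WPO and
whose derivation lengths dominate the Hardy function of level $\varphi_k(0)$.
Conversely, every finite TRS oriented by such a WPO is bounded at some level
below $\varphi_\omega(0) = \sup_k \varphi_k(0)$. The strength comes from
discontinuity. Our algebras have just one jump, while continuous piecewise
linear algebras give multiply recursive bounds. The latter bounds also hold
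for GWPOs with primitive recursive interpretations on $\bN$, which include all
the orders implemented in~\cite{SH23a}.

The closest earlier work concerns \emph{fusible numbers}. Erickson, Nivasch
and Xu~\cite{ENX} showed that the function $(x+y+1)/2$ generates a set of
rationals of order type $\varepsilon_0$, and derived statements independent of
Peano arithmetic. Bufetov, Nivasch and Pakhomov~\cite{BNP} showed that the
largest order type generated by one monotone linear function of $n$ variables
is $\varphi_{n-1}(0)$. These results suggest the ordinal $\varphi_\omega(0)$,
and we borrow their geometric picture of intervals shrinking towards a fixed
point. Two further problems arise in rewriting. For the lower bound, descents
have to be carried out by finitely many inequalities that hold for \emph{all}
values of their variables and use only simple monotone functions, so that
subtraction is unavailable. For the upper bound, order types do not suffice,
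because we also have to control the sizes of the ordinals involved.

\cref{sec:wpo} defines the orders and states the main theorem.
\cref{sec:lower} proves the lower bound and \cref{sec:upper} the upper bounds.
Open questions are collected in \cref{sec:future-work}.

\section{Piecewise Linear Weighted Path Orders}
\label{sec:wpo}

All signatures and TRSs are finite. We assume that the signature contains a
constant, adding one with value $0$ if necessary. The size of a term $t$ is
$|t|$, and $\bar x$ abbreviates a list $x_1,\dots,x_n$. Our algebras $\cA$
have subsets of $\bQ$ as carriers, with the usual order. The value of a ground
term $t$ is $[t]$. The relations $s >_\cA t$ and $s \geqslant_\cA t$ mean that
the inequality holds under every assignment. An algebra is \emph{simple
monotone} if each $f_\cA$ is weakly monotone in every argument and satisfies
$f_\cA(\bar x) \geqslant x_i$ for all $i$. A \emph{precedence} is a
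quasi-order $\succsim$ on function symbols, with strict part $\succ$.

\begin{definition}[\textnormal{\cite{YKS15}}]
\label{def:wpo}
Given $\cA$ and $\succsim$, the relation $s >_\wpo t$ holds if $s >_\cA t$, or
if $s = f(\bar s) \geqslant_\cA t$ and either
\begin{enumerate}
\item some $s_i$ satisfies $s_i = t$ or $s_i >_\wpo t$, or
\item $t = g(\bar t)$, every $t_j$ satisfies $s >_\wpo t_j$, and we have
$f \succ g$, or both $f \succsim g$ and $\bar s >_\wpo^\lex \bar t$.
\end{enumerate}
\end{definition}

In the lexicographic extension a list is greater than its proper prefixes. If
$\cA$ is simple monotone and well-founded, then $>_\wpo$ is a reduction order
with the subterm property~\cite{YKS15}. An order $>$ \emph{orients} $\cR$ if
$\cR \subseteq {>}$.

\begin{definition}
A function on $\bQ^n$ is \emph{piecewise linear} if its domain splits into
finitely many pieces, each given by finitely many strict or non-strict linear
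inequalities, on each of which the function is affine. All coefficients are
rational. A \emph{piecewise linear WPO} is a WPO induced by a simple monotone
algebra on $\bQ$ with piecewise linear interpretations.
\end{definition}

Unlike in the usual treatment of rational interpretations~\cite{Lu05}, a
strict inequality need not hold with a fixed margin. Let $W$ denote the set of
values of ground terms.

\begin{proposition}
\label{prop:sound}
For a piecewise linear WPO the set $W$ is well-ordered, and $>_\wpo$ is
contained in a reduction order with the subterm property. Given piecewise
linear interpretations, a precedence and a TRS $\cR$, it is decidable whether
the algebra is simple monotone and $\cR \subseteq {>_\wpo}$.
\end{proposition}

\begin{proof}
By Kruskal's theorem~\cite{K60}, every infinite sequence of ground terms
contains a term embedded in a later one. The later term has at least the same
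value, so $W$ is well-ordered. Restricting $\cA$ to $W$ can only enlarge
$>_\cA$ and $\geqslant_\cA$, and hence $>_\wpo$, and the restricted algebra is
well-founded. Finally, simplicity, monotonicity, $s >_\cA t$ and
$s \geqslant_\cA t$ are sentences of linear rational arithmetic.
\end{proof}

\begin{example}
\label{ex:up}
Let $\m{0}_\cA = 0$ and
\[
\m{s}_\cA(z) = \max\Bigl\{z, \frac{1+z}{2}\Bigr\}
\qquad\qquad
\m{up}_\cA(z) =
\begin{cases}
1 & \text{if $z < 1$} \\
z + 1 & \text{if $z \geqslant 1$.}
\end{cases}
\]
Then $W = \{0, \frac12, \frac34, \dots\} \cup \{1,2,3,\dots\}$. The precedence
$\m{s} \succ \m{up}$ orients the rule
$\m{s}(\m{up}(z)) \to \m{up}(\m{s}(\m{s}(z)))$, since both sides have the same
value and $\m{s}(\m{up}(z)) >_\cA \m{s}(\m{s}(z))$. The margin in the last
inequality tends to $0$ as $z$ approaches $1$ from below.
\end{example}

Let $\dc_\cR(n)$ be the maximal length of a derivation from a term of size at
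most $n$. The Veblen functions are given by $\varphi_0(\alpha) = \omega^\alpha$
and by letting $\varphi_{i+1}$ enumerate the fixed points of $\varphi_i$. Every
$\gamma < \varphi_\omega(0)$ has a unique normal form
$\varphi_{i_1}(\beta_1) + \dots + \varphi_{i_m}(\beta_m)$ with non-increasing
summands and $\beta_l < \varphi_{i_l}(\beta_l)$. Its \emph{norm} is
$N(\gamma) = \sum_l (N(\beta_l) + i_l + 1)$. Thus $N(n) = n$ for $n \in \bN$,
the norm is additive on natural sums $\alpha \oplus \beta$, and the finitely
many ordinals of a given norm can be listed primitive recursively.

The Hardy functions are $H_0(n) = n$, $H_{\alpha+1}(n) = H_\alpha(n+1)$ and
$H_\lambda(n) = H_{\lambda[n]}(n)$. We use the usual fundamental sequences,
which satisfy $N(\lambda[n]) = O((n+1)N(\lambda))$. We also need two standard
facts about functions obtained from primitive recursive ones by composition,
primitive recursion and nested recursion along an ordinal $\mu$. If
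$\mu < \omega^\omega$, they are multiply recursive~\cite{P67}. If
$\mu < \varphi_\omega(0)$, each of them is eventually dominated by some
$H_\alpha$ with $\alpha < \varphi_\omega(0)$~\cite{Ta61,BCW94,FW98}.

\begin{theorem}
\label{thm:main}
The following statements hold for finite TRSs.
\begin{enumerate}
\item For every $k \geqslant 1$ there is a TRS $\cR_k$, oriented by a
piecewise linear WPO, such that
$\dc_{\cR_k}(n) \geqslant H_{\varphi_k(0)}(n)$ for all large $n$. Apart from
$\m{up}_\cA$, all interpretations are maxima of affine functions.
\item If a piecewise linear WPO orients $\cR$, then $\dc_\cR$ is eventually
dominated by $H_\alpha$ for some $\alpha < \varphi_\omega(0)$.
\item If $\cR$ is oriented by a piecewise linear WPO with continuous
interpretations, or by a GWPO with primitive recursive interpretations on
$\bN$, then $\dc_\cR$ has a multiply recursive bound.
\end{enumerate}
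\end{theorem}

GWPOs are meant in the sense of~\cite{SH23a} and are recalled in
\cref{sec:upper}. The function $H_{\varepsilon_0}$ outgrows every provably
total computable function of Peano arithmetic~\cite{FW98}. So Peano arithmetic
does not prove that every term has a bound on the lengths of its
$\cR_1$-derivations. By the third statement, no $\cR_k$ is oriented by a
linear or max/plus GWPO on $\bN$, even though all of them are simply
terminating.

\section{Simulating Ordinals by WPOs}
\label{sec:lower}

We extend the algebra of \cref{ex:up} by addition. Write $\one$ for
$\m{up}(\m{0})$ and $z_n$ for $\m{s}^n(\m{0})$, so that $[z_n] = 1 - 2^{-n}$.
The system $\cR_k$ will make progress by turning $t + \one$ into $t + z_n$. To
do so again, it first has to rewrite $t + z_n$ to some $t' + \one$. This
amounts to proving $[t] - 2^{-n} \geqslant [t']$ without subtraction. We first
give a non-terminating system $\cE$ for such proofs. Next we find a chain of
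type $\varphi_k(0)$ whose inequalities have short proofs. Finally we run $\cE$
under a step counter.

Fix $k \geqslant 1$ and let $C = 2^{k+1}$. For lists $\bar x$ of length $j$
define affine functions by
\[
L_0 = C \qquad
L_{j+1}(\bar x, y) = \frac{L_j(\bar x) + y}{2} \qquad
K_j(\bar x, x, y) = \frac{L_{j+1}(\bar x, x) + L_{j+1}(\bar x, y)}{2}.
\]
The \emph{node symbols} $g$ and their affine functions $L_g$ are as follows:
\[
\begin{array}{c|ccccc}
g & \m{s} & \m{i} & \m{f}_j \ (1 \leqslant j \leqslant k+2)
  & \m{m}_j \ (0 \leqslant j \leqslant k) & \m{h}_j \ (0 \leqslant j \leqslant k) \\
\hline
\text{arity} & 1 & 1 & j & j+2 & j+3 \\
L_g & (1+y)/2 & y+1 & L_j & K_j & (K_j(\bar x) + y)/2
\end{array}
\]
The coefficient $\kappa_g$ of the last argument of $L_g$ lies in
$[\frac14,1]$. For each node symbol $g$ of arity $n+1$ we add a symbol
$\m{q}_g$ of arity $2n+1$, and for $0 \leqslant j \leqslant k$ we add a symbol
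$\m{d}_j$ of arity $j+3$. The interpretations are
\begin{align*}
g_\cA(\bar x, y) &= \max\{\bar x,\, y,\, L_g(\bar x, y)\} \\
(\m{q}_g)_\cA(\bar x, \bar w, w) &=
  \max\{\bar x,\, \bar w,\, w,\, L_g(\bar x, w) + 1 - \kappa_g\} \\
(\m{d}_j)_\cA(\bar x, z) &= \max\{\bar x,\, z,\, K_j(\bar x) - C(1-z)\}.
\end{align*}
This algebra is simple monotone. Let $\cE$ consist of the following rules,
where $g$ ranges over node symbols, $0 \leqslant j \leqslant k$, and the length
of $\bar x$ is determined by the arities.
\begin{gather}
\m{up}(z) \to \m{up}(\m{s}(z)) \qquad
\m{up}(z) \to z \qquad
g(\bar x, y) \to y \label{r:basic} \\
g(\bar x, y) + \m{s}(\m{s}(z)) \to \m{q}_g(\bar x, y+z, \dots, y+z) \label{r:down} \\
\m{q}_g(\bar x, x_1 + \one, \dots, x_n + \one, y + \one) \to g(\bar x, y) + \one \label{r:up} \\
\m{h}_j(\bar x, y) \to \m{d}_j(\bar x, \m{0}) \qquad
\m{h}_j(\bar x, \m{d}_j(\bar x, z)) \to \m{d}_j(\bar x, \m{s}(z)) \label{r:count} \\
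\m{d}_j(\bar x, \m{s}^{k+2}(z)) + \m{s}(z) \to \m{m}_j(\bar x) + z \label{r:limit} \\
\m{f}_{j+1}(\bar x) \to \m{f}_{j+2}(\bar x, \m{f}_{j+1}(\bar x)) \qquad
\m{m}_j(\bar x) \to \m{h}_j(\bar x, \m{m}_j(\bar x)) \label{r:fix} \\
\m{m}_j(\bar x, x, x) \to \m{f}_{j+1}(\bar x, x) \qquad
\m{f}_{j+2}(\bar x, y, \m{f}_{j+1}(\bar x, x)) \to \m{m}_j(\bar x, x, y) \label{r:mid} \\
\m{s}(\m{0}) + \m{s}(\m{0}) \to \m{0} + \one \qquad
\m{i}(\m{0}) \to \one \qquad
\m{f}_1(\m{0}) \to \m{i}(\one) \label{r:ground}
\end{gather}

\begin{lemma}
\label{lem:valid}
The inclusion $\cE \subseteq {\geqslant_\cA}$ holds.
\end{lemma}

\begin{proof}
We omit the subscript $\cA$. Note that $\m{s}(z) = z$ for $z \geqslant 1$ and
$1 - \m{s}(z) = (1-z)/2$ for $z < 1$. The rules \eqref{r:basic} and
\eqref{r:ground} are immediate, and the two sides of \eqref{r:up} are equal.

The left-hand side of \eqref{r:down} bounds all arguments of $\m{q}_g$. The
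remaining entry of the maximum is $L_g(\bar x, y) + 1 - \kappa_g(1-z)$. We have
$1 - \kappa_g(1-z) \leqslant \m{s}(\m{s}(z))$, by $\kappa_g \geqslant \frac14$
if $z < 1$ and by $\kappa_g \leqslant 1$ otherwise.

For \eqref{r:count} we use
$1 \leqslant K_j(\bar x) \leqslant C + \max \bar x$. The upper bound gives the
first rule. The second follows from simplicity if $z \geqslant 1$. If $z < 1$,
its left-hand side is at least $\max \bar x$, at least
$(K_j(\bar x) + z)/2 \geqslant \m{s}(z)$, and at least
$K_j(\bar x) - C(1-z)/2 = K_j(\bar x) - C(1 - \m{s}(z))$.

In \eqref{r:limit}, if $z \geqslant 1$ then
$\m{d}_j(\bar x, z) \geqslant \m{m}_j(\bar x)$. If $z < 1$ then
$C(1 - \m{s}^{k+2}(z)) = (1-z)/2$. So the first summand is at least
$\m{m}_j(\bar x) - (1-z)/2$, while the second equals $z + (1-z)/2$.

In each rule of \eqref{r:fix}, the left-hand side has the form
$b = \max\{\bar x, L\}$ and the right-hand side is
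$\max\{\bar x, b, (L+b)/2\} = b$. The first rule of \eqref{r:mid} is an
equality. The left-hand side of the second bounds $\bar x$, $x$, $y$ and
$K_j(\bar x, x, y)$.
\end{proof}

\begin{definition}
For ground terms we write $s \sqsupset t$ if $s + z_n \to_\cE^* t + \one$ for
some $n$. We write $s \sqsupseteq t$ if $s \sqsupset t$ or $s \to_\cE^* t$. The
\emph{cost} of a comparison is the least cost of a witness. A witness costs its
number of rewrite steps, plus $n$ in the case of $\sqsupset$.
\end{definition}

In this section the constants hidden by $O$ depend only on $k$.

\begin{lemma}
\label{lem:closure}
Let $g$ be a node symbol and $\bar p$ a list of ground terms of suitable
length.
\begin{enumerate}
\item If $s \sqsupseteq t \sqsupseteq u$ then $s \sqsupseteq u$. If one of the
premises is strict, so is the conclusion.
\item Suppose $t \sqsupseteq p_l$ for all $l$. Then $s \sqsupset t$ implies
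$g(\bar p, s) \sqsupset g(\bar p, t)$, and likewise for $\sqsupseteq$.
\item Let $T(u) = \m{h}_j(\bar p, u)$. If $\m{m}_j(\bar p) \sqsupset t$, there
is $r \in \bN$ with $T^r(u) \sqsupset t$ for all ground $u$.
\end{enumerate}
If the premises cost at most $c \geqslant 1$, the conclusions cost $O(c)$, and
$r = O(c)$.
\end{lemma}

\begin{proof}
By \eqref{r:basic} we have $\one \to^{n+1} z_n$ and $z_{n+1} \to z_n$. The
former lets us concatenate witnesses, which proves the first claim.

In the second claim the case $s \to^* t$ is clear. If $s \sqsupset t$, then
also $s \sqsupset p_l$ for all $l$, and we may use the same $z_n$ in all these
comparisons. By \eqref{r:down} and \eqref{r:up},
\[
g(\bar p, s) + z_{n+2} \to \m{q}_g(\bar p, s + z_n, \dots, s + z_n)
\to^* \m{q}_g(\bar p, p_1 + \one, \dots, t + \one) \to g(\bar p, t) + \one.
\]

For the third claim take a cheapest witness
$\m{m}_j(\bar p) + z_n \to^* t + \one$ and put $r = n + k + 3$. By
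\eqref{r:count} and \eqref{r:limit} we have
$T^r(u) + z_{n+1} \to^r \m{d}_j(\bar p, z_{n+k+2}) + z_{n+1} \to
\m{m}_j(\bar p) + z_n$.
\end{proof}

\begin{example}[continued from \cref{ex:up}]
The first rule of \eqref{r:ground} gives $z_1 \sqsupset z_0$. From it the lemma
builds the witness
$z_2 + z_3 \to \m{q}_{\m{s}}(z_1 + z_1) \to \m{q}_{\m{s}}(z_0 + \one) \to
z_1 + \one$
for $z_2 \sqsupset z_1$. The values of these four terms are $\frac{13}{8}$,
$\frac32$, $\frac32$ and $\frac32$.
\end{example}

\begin{definition}
Let $\bar p$ be a list of $j \leqslant k+1$ ground terms, $u$ a ground term,
and $G(t) = \m{f}_{j+1}(\bar p, t)$. A \emph{scale of type} $\alpha \geqslant 1$
\emph{over} $(\bar p, u)$ is a map $e$ from $\alpha \times \omega$ to ground
terms such that
\[
u \sqsupseteq p_l \qquad\quad
G(u) \sqsupseteq e(\xi) \sqsupseteq u \qquad\quad
e(\xi) \sqsupset e(\eta)
\]
for all $l$, all $\xi$, and all $\eta$ lexicographically below $\xi$. Let
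$I_M = \{(\gamma, n) \mid N(\gamma) \leqslant M,\ n \leqslant M+2\}$. The
\emph{$M$-cost} of $e$ is the least $c \geqslant 1$ that bounds the costs of
these comparisons when the indices are restricted to $I_M$.
\end{definition}

Scales will be lengthened according to the following ordinal functions. Let
$\theta_0(\alpha) = \alpha$. Given $\theta_i$, define for $\beta \geqslant 1$
\[
\tau_i(1,0) = 1 \qquad
\tau_i(\beta, n+1) = \tau_i(\beta, n) + \theta_i(\tau_i(\beta, n)) \qquad
\theta_{i+1}(\beta) = \tau_i(\beta, 0),
\]
where for $\beta > 1$ the ordinal $\tau_i(\beta, 0)$ is the supremum of all
$\tau_i(\beta', n)$ with $1 \leqslant \beta' < \beta$.

\begin{lemma}
\label{lem:theta}
We have $\theta_1(1+\beta) = \omega^\beta$, and
$\theta_{i+1}(2+\beta) = \varphi_i(\beta)$ for $i \geqslant 1$. Moreover, if
$\gamma < \varphi_\omega(0)$ and
$\gamma = \tau_i(\beta,n) + \delta < \tau_i(\beta,n+1)$, then
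$N(\beta), N(\delta) \leqslant N(\gamma)$ and $n \leqslant N(\gamma) + 1$.
\end{lemma}

\begin{proof}
The normal form of $\delta$ is a final part of that of $\gamma$, so
$N(\delta) \leqslant N(\gamma)$. For $i = 0$ we have
$\tau_0(1 + \beta_0, n) = \omega^{\beta_0} \cdot 2^n$. If $\beta = 1 + \beta_0$,
then $\gamma$ begins with at least $2^n$ summands $\omega^{\beta_0}$, and all
claims follow.

Let $i \geqslant 1$ and write $\tau_n$ for $\tau_i(\beta, n)$. By induction on
$i$, we have $\alpha \leqslant \theta_i(\alpha) \leqslant \varphi_{i-1}(\alpha)$,
with equality on the right for infinite $\alpha$, and $\theta_i(2)$ is infinite.
Hence $\tau_n$ is infinite for $n \geqslant 2$, and $\tau_i(\beta+1,0)$ is the
least fixed point of $\varphi_{i-1}$ above $\tau_0$. This gives the formula for
$\theta_{i+1}$.

The bound on $N(\beta)$ is clear for $\beta = 1$. Otherwise let
$\beta = 2 + \beta_0$. Then $\tau_0 = \varphi_i(\beta_0)$ is the largest value of
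$\varphi_i$ not exceeding $\gamma$. It occurs in the nested normal form of
$\gamma$. Indeed, the leading summand $\varphi_l(\zeta)$ equals $\tau_0$ if
$l \geqslant i$. If $l < i$, then $\tau_0 \leqslant \zeta < \gamma$ and we
continue with $\zeta$. So
$N(\beta) \leqslant N(\varphi_i(\beta_0)) \leqslant N(\gamma)$.

To bound $n$, we show $\zeta < \tau_{N(\zeta)+2}$ for all
$\zeta < \tau_i(\beta+1,0)$ by induction on $N(\zeta)$. If $\zeta$ is $0$ or a
value of $\varphi_i$, then $\zeta \leqslant \tau_0$. Otherwise $\zeta$ is a sum
of two ordinals of smaller norm, or is $\varphi_l(\zeta')$ with $l < i$ and
$\zeta'$ of smaller norm. These components lie below the infinite ordinal
$\rho = \tau_{N(\zeta)+1}$. In both cases
$\zeta < \rho + \varphi_{i-1}(\rho) = \tau_{N(\zeta)+2}$.
\end{proof}

The next lemma is the core of the construction. Into each gap of a given scale
we put a shrunken copy of everything built so far, lengthened recursively with
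the help of one more parameter.

\begin{lemma}
\label{lem:lift}
For each $i \leqslant k+1$ there is a primitive recursive function $\psi_i$ with
the following property. Let $e$ be a scale of type $\alpha < \varphi_\omega(0)$
over $(\bar p, u)$, where $\bar p$ has length $j \leqslant k+1-i$. Then there is
a scale $e'$ of type $\theta_i(\alpha)$ over $(\bar p, G(u))$ such that, for all
$M$, if $e$ has $M$-cost at most $c$ then $e'$ has $M$-cost at most
$\psi_i(M,c)$.
\end{lemma}

\begin{proof}
We use \cref{lem:closure} throughout. It shows that $G \circ e$ is a scale over
$(\bar p, G(u))$ of $M$-cost $O(c)$, which settles $i = 0$.

Assume the claim for $i$. To prove it for $i+1$, put $e'(0,l) = G(e(0,l))$ and
go through the pairs $(\beta,n)$ with $1 \leqslant \beta < \alpha$ in
lexicographic order. Before step $(\beta,n)$ the map $e'$ is defined on
$\tau \times \omega$, where $\tau = \tau_i(\beta,n)$. We call its values there
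\emph{old}. Let
\begin{gather*}
x = e(\beta,n) \qquad y = e(\beta,n+1) \qquad a = G(x) \qquad b = G(y) \qquad
v = \m{m}_j(\bar p, x, y) \\
G'(t) = \m{f}_{j+2}(\bar p, y, t) \qquad\qquad T(t) = \m{h}_j(\bar p, x, y, t).
\end{gather*}
The step will add a strictly increasing family of terms $t'$ satisfying
\begin{equation}
\label{eq:gap}
G(e(\beta,n+1)) \sqsupseteq t' \sqsupset G(e(\beta,n)).
\end{equation}
By \eqref{eq:gap} for the earlier steps, the old terms are strictly increasing
and each old term $t$ satisfies $a \sqsupseteq t \sqsupseteq G(u)$.

We have $G(u) \sqsupseteq x, y, p_l$. Therefore $T$ and $G'$ preserve
$\sqsupset$ and $\sqsupseteq$ among the terms $t$ with $t \sqsupseteq G(u)$. They
also map this set of terms to itself, since $T(t) \to t$ and $G'(t) \to t$. From
$y \sqsupset x$ and \eqref{r:mid} we get
\[
G'(a) \to v \sqsupset \m{m}_j(\bar p, x, x) \to a.
\]
Choose $r$ for $v \sqsupset a$ by the third part of \cref{lem:closure}. Using
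\eqref{r:fix}, every old term $t$ satisfies
\[
G'(a) \to v \to^r T^r(v) \sqsupseteq T^r(t) \sqsupset a.
\]
Hence applying $T^r$ to the old terms yields a scale of type $\tau$ over
$((\bar p, y), a)$. The induction hypothesis turns it into a scale $e''$ of type
$\theta_i(\tau)$ over $((\bar p, y), G'(a))$. We put
$e'(\tau + \delta, l) = e''(\delta, l)$ for $\delta < \theta_i(\tau)$. Then
\eqref{eq:gap} holds, because
\[
b \to^2 G'(G'(b)) \sqsupseteq G'(G'(a)) \sqsupseteq e''(\delta,l)
\sqsupseteq G'(a) \sqsupset a.
\]
After all steps $e'$ is defined on $\theta_{i+1}(\alpha) \times \omega$. It is a
scale over $(\bar p, G(u))$ by \eqref{eq:gap}, since $G \circ e$ is one.

It remains to bound the costs. Fix $M$ and call a step \emph{relevant} if it
defines $e'$ at some index $(\tau + \delta, l) \in I_M$. By \cref{lem:theta}, the
pairs $(\beta,n)$, $(\beta,n+1)$ and $(\delta,l)$ then belong to $I_M$ too. In
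particular there are at most $|I_M|$ relevant steps. Suppose that before a
relevant step $c'$ bounds the $M$-costs of $e$ and $G \circ e$, as well as the
costs of the scale conditions and of \eqref{eq:gap} for the old indices in
$I_M$. Then $r = O(c')$. Applying \cref{lem:closure} $O(r)$ times, we see that
the shrunken scale has $M$-cost $2^{O(c')}$. So $e''$ has $M$-cost at most
$\psi_i(M, 2^{O(c')})$, and each remaining comparison takes a bounded number of
further applications of \cref{lem:closure}. The step thus replaces $c'$ by
$O(c' + \psi_i(M, 2^{O(c')}))$. Iterating this $|I_M|$ times from $O(c)$ defines
a primitive recursive $\psi_{i+1}$.
\end{proof}

\begin{corollary}
\label{cor:scale}
There is a scale of type $\varphi_k(0)$ over $((), \m{f}_1(\m{0}))$ whose
$M$-cost is bounded by a primitive recursive function of $M$.
\end{corollary}

\begin{proof}
Let $e(0,n) = z_n$ and $e(1,n) = \m{i}(z_n)$. From $z_1 \sqsupset z_0$ and
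\cref{lem:closure} we get $z_{n+1} \sqsupset z_n$ and
$\m{i}(z_{n+1}) \sqsupset \m{i}(z_n)$. For all $n$ and $l$ we also have
\[
\m{f}_1(\m{0}) \to \m{i}(\one) \to^* \m{i}(z_n) \to^* \m{i}(\m{0}) \to \one
\to^* z_{l+1} \sqsupset z_l \to^* \m{0}.
\]
So $e$ is a scale of type $2$ over $((), \m{0})$ with $M$-cost $2^{O(M+1)}$.
Apply \cref{lem:lift} with $i = k+1$, and recall that
$\theta_{k+1}(2) = \varphi_k(0)$.
\end{proof}

We now define $\cR_k$. It simulates a step of $\cE$ by sending a marker $\mk$
to the redex, a device familiar from Touzet's Hydra system~\cite{To98}. The
supply of markers is computed by the Ackermann function.
\begin{align*}
\m{F}(\m{S}(x), y, w) &\to \m{F}(x, y, \mk(w)) \\
\m{F}(x, y, w + \m{up}(z)) &\to \m{F}(\m{ack}(y,y), \m{S}(y), w + z) \tag{$*$} \\
\mk(\ell) &\to r \\
\mk(f(x_1, \dots, x_n)) &\to f(x_1, \dots, \mk(x_i), \dots, x_n) \\
\m{ack}(\m{0}, y) &\to \m{S}(y) \\
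\m{ack}(\m{S}(x), \m{0}) &\to \m{ack}(x, \m{S}(\m{0})) \\
\m{ack}(\m{S}(x), \m{S}(y)) &\to \m{ack}(x, \m{ack}(\m{S}(x), y))
\end{align*}
Here $\ell \to r$ ranges over $\cE$, the symbol $f$ ranges over the signature of
$\cE$, and $1 \leqslant i \leqslant n$.

\begin{proof}[Proof of \cref{thm:main}(1)]
Interpret $\m{S}$ and $\mk$ as the identity, $\m{ack}$ as the maximum, and
$\m{F}(x,y,w)$ as $\max\{x + w, y + w\}$. Take a precedence with
$\m{ack} \succ \m{S}$ and $\m{F} \succ \mk \succ f$ for all symbols $f$ of $\cE$.
Rule $(*)$ is oriented by $>_\cA$, because $\m{up}(z) >_\cA z$. For
$\ell \to r \in \cE$, \cref{lem:valid} and simplicity give
$\mk(\ell) \geqslant_\cA r'$ for all subterms $r'$ of $r$. So
$\mk(\ell) >_\wpo r'$ follows by induction on $r'$, using the subterm property
for variables and the precedence otherwise. In each remaining rule both sides
have the same value. The usual comparison by the lexicographic path order then
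goes through, since simplicity provides the required weak inequalities. Hence
$\cR_k \subseteq {>_\wpo}$.

Let $n$ be large and $m = n + 10$. The evaluation of $H_{\varphi_k(0)}(m)$ visits
ordinals $\varphi_k(0) > \gamma_1 > \dots > \gamma_h = 0$, where
$h \geqslant H_{\varphi_k(0)}(m) - m$. The norm $N(\gamma_i)$ has a primitive
recursive bound in $n + i$. With the scale $e$ of \cref{cor:scale}, put
$t_0 = \m{f}_1(\m{f}_1(\m{0}))$ and $t_i = e(\gamma_i, 0)$. Note that
$t_0 \sqsupseteq e(\gamma_1, 1) \sqsupset t_1$. So there is a monotone primitive
recursive function $\psi$, independent of $n$, such that for all $i < h$ we have
a witness $t_i + z_{n_i} \to_\cE^* t_{i+1} + \one$ of cost at most $\psi(n+i)$.
Put $w_0 = t_0 + \one$ and $w_{i+1} = t_i + z_{n_i}$. For $i < h$ we obtain
\[
w_i \to_\cE^* t_i + \one \to_\cE^* t_i + \m{up}(z_{n_i})
\]
in at most $2\psi(n+i)$ steps.

Write $\underline{l}$ for $\m{S}^l(\m{0})$ and let
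$s_i = \m{F}(\m{ack}(\underline{n+i}, \underline{n+i}), \underline{n+i+1}, w_i)$.
The Ackermann function eventually dominates $2\psi$. Thus, for large $n$, the
first argument of $s_i$ rewrites to a numeral of value at least $2\psi(n+i)$.
Each $\m{S}$ in it provides a marker for one $\cE$-step in the third argument.
After these steps $(*)$ applies, so $s_i \to_{\cR_k}^+ s_{i+1}$ for all $i < h$.
The term $\m{F}(\m{0}, \underline{n}, t_0 + \m{up}(\one))$ has size $m$ and
rewrites to $s_0$. For large $n$, the evaluation of
$\m{ack}(\underline{n}, \underline{n})$ alone takes at least $m$ steps.
Therefore $\dc_{\cR_k}(m) \geqslant h + m \geqslant H_{\varphi_k(0)}(m)$.
\end{proof}

\section{Bounding Derivation Lengths}
\label{sec:upper}

We first reduce derivation lengths to descents in the algebra. Viewing WPOs as
semantic path orders, as in~\cite{SH23a,SH23}, lets us treat WPOs and GWPOs
together.

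A GWPO on $\bN$ is given by a precedence and a weakly monotone algebra on $\bN$
that also interprets a marked copy $f^\sharp$ of each symbol $f$. Let $t^\sharp$
be $t$ with its root marked. For $s = f(\bar s)$, $t = g(\bar t)$ and a relation
$>$, consider the conditions
\begin{description}
\item[(a)] $s^\sharp >_\cA t^\sharp$;
\item[(b)] $s^\sharp \geqslant_\cA t^\sharp$ and $f \succ g$;
\item[(c)] $s^\sharp \geqslant_\cA t^\sharp$, $f \succsim g$ and $\bar s >^\lex \bar t$.
\end{description}
The relation $s >_\spo t$ holds if $s = f(\bar s)$ and either some
$s_i \geqslant_\spo t$, or $t = g(\bar t)$, all $t_j$ satisfy $s >_\spo t_j$, and
one of (a)--(c) holds for $>_\spo$. It is a stable well-founded order with the
subterm property. Its intersection with $\geqslant_\cA$ is the GWPO, which is a
reduction order~\cite{SH23a,SH26}.

Let $\cR$ be oriented by a GWPO on $\bN$ or by a piecewise linear WPO. In the
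first case $>$ stands for $>_\spo$. In the second it stands for $>_\wpo$, and
$t^\sharp$ means $t$. Suppose $s > t$. Then $s$ is not a variable, and it
contains all variables of $t$. For WPOs this holds because variables can take the
value $0$ as well as arbitrarily large values. Induction on the definition, using
simplicity for WPOs, shows that $s > t'$ for every subterm $t'$ of $t$. If $t'$
is not a variable, the definition then gives $s_i \geqslant t'$ for some $i$, or
one of (a)--(c) for $s$ and $t'$.

Let $\cQ$ be the finite set of pairs $(u,v)$ with $u > v$, where $u$ is a subterm
of a left-hand side and $v$ a subterm of a right-hand side of $\cR$. Let $a$ be
the maximal arity.

\begin{definition}
A \emph{ranking below} $\lambda < \varphi_\omega(0)$ is a relation $t \lhd \alpha$
between ground terms and ordinals $\alpha < \lambda$ that satisfies the following
conditions for some strictly increasing primitive recursive function $P$.
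\begin{description}
\item[(R1)] Every $t$ satisfies $t \lhd \alpha$ for some $\alpha$ with
$N(\alpha) \leqslant P(|t|)$.
\item[(R2)] If $s \lhd \alpha$ and $[s^\sharp] \geqslant [t^\sharp]$, then
$t \lhd \alpha$.
\item[(R3)] If $(u,v) \in \cQ$ satisfies (a) and $u\sigma \lhd \alpha$, then
$v\sigma \lhd \alpha'$ for some $\alpha' < \alpha$ with
$N(\alpha') \leqslant P(N(\alpha) + |v\sigma|)$.
\end{description}
\end{definition}

The next proof adapts Buchholz's analysis of the lexicographic path
order~\cite{B95}.

\begin{lemma}
\label{lem:ranking}
If a ranking below $\lambda$ exists, $\dc_\cR$ is eventually dominated by some
$H_\alpha$ with $\alpha < \varphi_\omega(0)$. If $\lambda = \omega$, it has a
multiply recursive bound.
\end{lemma}

\begin{proof}
It suffices to consider ground terms. Write $s \leadsto t$ if $s \to_\cR t$, or
$t$ is an argument of $s$, or $(s,t)$ is an instance of a pair in $\cQ$. This
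relation is finitely branching. It is well-founded, by \cref{prop:sound} or by
well-foundedness of $>_\spo$. Let $d(s) \geqslant 1$ be the maximal number of
terms in a $\leadsto$-sequence from $s$. Let $\pi(f)$ be the number of symbols
strictly below $f$ in the precedence. For $s = f(s_1, \dots, s_m)$ and
$\alpha < \lambda$ put
\[
\iota(s, \alpha) = \omega^{a+1} \alpha + \omega^a \pi(f) +
\omega^{a-1} d(s_1) + \dots + \omega^{a-m} d(s_m).
\]
This ordinal is below $\mu = \omega^{a+1}\lambda$. If all arguments of $t$ satisfy
$d(t_j) \leqslant n$, then $t$ has depth at most $n+1$. So there is a monotone
primitive recursive $P'$ with $P'(n) \geqslant n$ such that, for all these $t$,
the inequality $N(\alpha') \leqslant P(n + |t|)$ implies
$N(\alpha'), N(\iota(t,\alpha')) \leqslant P'(n)$. Let $D \geqslant 1$ bound the
sizes of the right-hand sides of $\cR$, and define for $\gamma \leqslant \mu$
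\[
\Lambda_\gamma(n) = 1 + \max\bigl(\{n\} \cup
\{\Lambda_\delta^D(P'(n)) \mid \delta < \gamma,\ N(\delta) \leqslant P'(n)\}\bigr),
\]
where the superscript denotes iteration. These functions are monotone in $n$.

We claim that $d(s) \leqslant \Lambda_\gamma^D(n)$ whenever $s \lhd \alpha$,
$\gamma = \iota(s,\alpha)$, and $n$ bounds $N(\alpha)$ and all $d(s_i)$. We use
induction on $\gamma$. By the choice of $P'$, the induction hypothesis implies:
\begin{description}
\item[$(\dagger)$] If $t \lhd \alpha'$, $\iota(t,\alpha') < \gamma$, all
$d(t_j) \leqslant n'$, and $N(\alpha') \leqslant P(n' + |t|)$, then
$d(t) < \Lambda_\gamma(n')$.
\end{description}
We have to show $d(t) < \Lambda_\gamma^D(n)$ for every $t$ with $s \leadsto t$.
This is clear if $t$ is an argument of $s$. If $s \to_\cR t$ below the root, then
$t \lhd \alpha$ by (R2) and one $d(s_i)$ decreases, so $(\dagger)$ applies with
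$n' = n$. Otherwise $s = u\sigma$ and $t = v\sigma$ with $(u,v) \in \cQ$. We show
$d(v'\sigma) < \Lambda_\gamma^{|v'|}(n)$ by induction on the subterm $v'$ of $v$.
If $v'$ is a variable or some $u_i \geqslant v'$, then some $s_i$ satisfies
$s_i \leadsto^* v'\sigma$, and $d(v'\sigma) \leqslant n$. Otherwise $(u,v')$
satisfies one of (a)--(c). In case (a) take $\alpha'$ from (R3). In cases (b) and
(c) take $\alpha' = \alpha$ by (R2). Each time $\iota(v'\sigma, \alpha') < \gamma$.
In case (c) this uses that $u_i > v'_i$ implies $u_i\sigma \leadsto v'_i\sigma$.
Now $(\dagger)$ applies with $n' = \Lambda_\gamma^{|v'|-1}(n)$, and the claim
follows.

The claim implies $(\dagger)$ for $\gamma = \mu$. With (R1), induction on $t$
gives $d(t) < \Lambda_\mu^{|t|}(0)$. When the finite maximum is computed with an
additional counter, the definition of $\Lambda$ is a nested recursion along
$\omega \cdot (\mu + 1)$. This ordinal is below $\varphi_\omega(0)$, and it is
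below $\omega^\omega$ if $\lambda = \omega$.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}(3)]
There is a rational $\delta > 0$ such that
$[(u\sigma)^\sharp] \geqslant [(v\sigma)^\sharp] + \delta$ for all ground
instances of pairs $(u,v) \in \cQ$ satisfying (a). On $\bN$ take $\delta = 1$. In
the continuous case, the difference between the values of $u$ and $v$ is a
positive continuous piecewise linear function. It is affine on the closure of each
piece, so by linear programming it attains its minimum at a rational point. In
both cases, letting $t \lhd n$ mean $[t^\sharp] \leqslant \delta n$ gives a ranking
below $\omega$. Condition (R1) holds because $[t^\sharp]$ has a primitive recursive
bound in $|t|$. So \cref{lem:ranking} applies.
\end{proof}

From now on $\cA$ is any simple monotone piecewise linear algebra. On each piece,
$f_\cA$ agrees with an affine function whose variables have non-negative
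coefficients. Indeed, let $V$ be the space of directions of the piece. By
monotonicity, the linear part of $f_\cA$ is non-negative on the non-negative
vectors of $V$. By Farkas' lemma it agrees on $V$ with a rational linear form
having non-negative coefficients.

For $w \in W$ let $|w|$ be the least size of a term with value $w$, and fix such a
term. Let $x_1 \leqslant \dots \leqslant x_m$ be the values of its arguments in
sorted order. By minimality $x_i < w$ and $|x_i| < |w|$. We have
$w = M_m(x_1, \dots, x_m)$, where $M_m$ is one of the affine functions above with
its variables permuted. Following the idea of~\cite{BNP}, we eliminate the
arguments by taking fixed points. Put $b_j(w) = w$ for
$m \leqslant j \leqslant a$. For $j = m-1, \dots, 0$ write
$M_{j+1}(\bar x, y) = M(\bar x) + \kappa y$. If $\kappa < 1$, put
\[
M_j = \frac{M}{1-\kappa} \qquad\qquad b_j(w) = M_j(x_1, \dots, x_j).
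\]
If $\kappa \geqslant 1$, put $b_j(w) = \dots = b_0(w) = \infty$ and stop. For
$\kappa < 1$ we have
\begin{equation}
\label{eq:convex}
b_{j+1}(w) = (1-\kappa)\, b_j(w) + \kappa\, x_{j+1}.
\end{equation}
Downward induction on $j$ now gives $b_j(w) > x_j$ for $1 \leqslant j \leqslant m$,
and $w = b_a(w) \leqslant \dots \leqslant b_0(w)$. As $w$ varies, the functions
$M_j$ form a finite set $\cM$. In particular $b_0$ takes only finitely many values.

Choose a rational $\kappa_0 \in (0,1)$ that bounds all last coefficients
$\kappa < 1$ in $\cM$. If $M' \in \cM$ has last coefficient at least $1$, then
$M'(\bar x, y) - y$ is weakly monotone. Its values on tuples over $W$ are therefore
well-ordered, by Dickson's lemma. Choose a rational $\varepsilon > 0$ below all
positive values of these finitely many functions on such tuples.

\begin{lemma}
\label{lem:window}
Let $r > 0$ be rational, $q = \max\{\kappa_0, 1 - \varepsilon/r\}$ and
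$u_l = r(1 - q^l)$. If $b_j(w) \geqslant r$ and $b_{j+1}(w) < u_{l+1}$, then $j < m$
and $x_1, \dots, x_{j+1} < u_l$.
\end{lemma}

\begin{proof}
Since $b_j(w) \neq b_{j+1}(w)$, we have $j < m$. Let $\kappa$ be the last coefficient
of $M_{j+1}$. If $\kappa \geqslant 1$, then
$x_{j+1} \leqslant b_{j+1}(w) - \varepsilon < u_{l+1} - \varepsilon \leqslant u_l$. If
$\kappa < 1$ and $x_{j+1} \geqslant u_l$, then \eqref{eq:convex} gives
$b_{j+1}(w) \geqslant r - \kappa r q^l \geqslant u_{l+1}$, a contradiction.
\end{proof}

For a rational $r \geqslant 0$ let $\|r\|$ be the sum of its numerator and
denominator in lowest terms, and let $W_r = \{w \in W \mid w < r\}$. If $b_j(w)$ is
finite, $\|b_j(w)\|$ has an elementary bound in $|w|$. Put
$\chi_i(\alpha) = \varphi_i(\alpha+1)$. This function is strictly increasing, and
$N(\chi_i(\alpha)) = N(\alpha) + i + 2$. The ordinal $\chi_i(\alpha)$ is infinite,
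exceeds $\alpha$, and is closed under $\oplus$ and all $\chi_l$ with $l < i$.

To keep track of norms we use residuals and reflections of normed quasi-orders, as
in~\cite{SS11}. Let $P(0) = 1$ and $P(n+1) = E(P(n))$, where $E$ is a strictly
increasing elementary function with $E(n) > n$, chosen below. Write
$\alpha \to_n \alpha'$ if $\alpha' < \alpha$ and
$N(\alpha') \leqslant P(N(\alpha) + n)$.

\begin{definition}
Let $X$ be a quasi-ordered set with a norm $|\cdot| \colon X \to \bN$, and let
$X/x = \{y \in X \mid x \not\leqslant y\}$. By recursion on $\alpha$, we write
$X \lhd \alpha$ if for every $x \in X$ there is $\alpha'$ with
$\alpha \to_{|x|} \alpha'$ and $X/x \lhd \alpha'$.
\end{definition}

At three places, marked $(\ddagger)$, we assert a step $\beta \to_n \beta'$ of the
following kind. The norm of $\beta'$ has a fixed elementary bound in $N(\beta) + n$
and in the norms of at most two ordinals $\alpha'$, each of which comes from a step
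$\alpha \to_n \alpha'$ with $N(\alpha) < N(\beta)$. All these numbers are at most
$P(N(\beta) + n - 1)$. The three elementary bounds depend only on $\cA$. We choose
$E$ to dominate them, which guarantees the norm condition in these steps.

\begin{lemma}
\label{lem:product}
Give disjoint sums and products the componentwise order, and products the maximum
norm.
\begin{enumerate}
\item Let $h \colon X \to Y$ satisfy $|h(x)| \leqslant |x|$, and let
$h(x) \leqslant h(x')$ imply $x \leqslant x'$. If $Y \lhd \alpha$,
$\alpha \leqslant \beta$ and $N(\alpha) \leqslant N(\beta)$, then $X \lhd \beta$.
\item If $X \lhd \alpha$ and $Y \lhd \beta$, then
$X \sqcup Y \lhd \alpha \oplus \beta$ and
$X \times Y \lhd \chi_0(\alpha \oplus \beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows by induction on $\alpha$, as $h$ maps $X/x$ into $Y/h(x)$.
For the second we use induction on $\alpha \oplus \beta$. For $x \in X$ we have
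$(X \sqcup Y)/x = (X/x) \sqcup Y$. Moreover $\alpha \to_n \alpha'$ implies
$\alpha \oplus \beta \to_n \alpha' \oplus \beta$, since $P$ is strictly increasing.
The case of $y \in Y$ is symmetric. Finally, $(X \times Y)/(x,y)$ maps into
$((X/x) \times Y) \sqcup (X \times (Y/y))$ as in the first claim. If $\alpha'$ and
$\beta'$ are the ordinals obtained for $x$ and $y$, then $(\ddagger)$ gives
$\chi_0(\alpha \oplus \beta) \to_{|(x,y)|}
\chi_0(\alpha' \oplus \beta) \oplus \chi_0(\alpha \oplus \beta')$, as required.
\end{proof}

\begin{lemma}
\label{lem:descent}
Let $j \leqslant a$, let $r \geqslant 0$ be rational, and let
$N(\alpha) \geqslant \|r\|$. Suppose that for every $w \in W$ with $b_j(w) < r$ there
is $\alpha'$ with $\alpha \to_{|w|} \alpha'$ and $W_w \lhd \alpha'$. Then
$W_r \lhd \chi_{2(a-j)}(\alpha)$.
\end{lemma}

\begin{proof}
Note that $W_r/w = W_w$ for $w \in W_r$. We may assume $r > 0$, and we use downward
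induction on $j$. For $j = a$ the assumption says $W_r \lhd \alpha$, which suffices.
Let $j < a$ and $i = 2(a-j-1)$, and take $u_l$ from \cref{lem:window}. We construct
ordinals $\alpha_l$ with $W_{u_l} \lhd \alpha_l$. As $u_0 = 0$, we can put
$\alpha_0 = \alpha$.

Given $\alpha_l$, let $B$ be the set of all $w \in W$ with $b_j(w) \geqslant r$ and
$b_{j+1}(w) < u_{l+1}$. We quasi-order $B$ by comparing the values of $b_{j+1}$, and
keep the norm $|w|$. By \cref{lem:window}, the map
$w \mapsto (M_{j+1}, x_1, \dots, x_{j+1})$ takes $B$ into a disjoint sum of $|\cM|$
copies of $(W_{u_l})^{j+1}$. It satisfies the conditions in the first part of
\cref{lem:product}, because $M_{j+1}$ is weakly monotone. Hence $B \lhd \beta_l$ for
an ordinal $\beta_l$ built from $\alpha_l$ by a bounded number of applications of
$\oplus$ and $\chi_0$.

For rational $\rho \in [0, u_{l+1}]$ let $B_\rho = \{w \in B \mid b_{j+1}(w) < \rho\}$.
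We prove by induction on $\beta$ that
\begin{equation}
\label{eq:inner}
B_\rho \lhd \beta \quad\text{implies}\quad W_\rho \lhd \Gamma(\beta, \rho),
\quad\text{where }
\Gamma(\beta, \rho) = \chi_i\bigl(\chi_{i+1}(\alpha \oplus \beta) \oplus \|\rho\|\bigr).
\end{equation}
It suffices to check the assumption of the lemma for $j+1$, $\rho$ and
$\alpha^* = \chi_{i+1}(\alpha \oplus \beta) \oplus \|\rho\|$. So let
$b_{j+1}(w) < \rho$. If $b_j(w) < r$, the assumption for $\alpha$ provides the
required ordinal, since $\alpha \leqslant \alpha^*$ and
$N(\alpha) \leqslant N(\alpha^*)$. Otherwise $w \in B_\rho$. Put $\rho' = b_{j+1}(w)$.
There is $\beta'$ with $\beta \to_{|w|} \beta'$ and
$B_{\rho'} = B_\rho/w \lhd \beta'$. The induction hypothesis for $\beta'$ and
$w \leqslant \rho'$ give $W_w \lhd \Gamma(\beta', \rho')$. By the closure properties of
$\chi_{i+1}(\alpha \oplus \beta)$ we have $\Gamma(\beta', \rho') < \alpha^*$. Thus
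$\alpha^* \to_{|w|} \Gamma(\beta', \rho')$ by $(\ddagger)$. This proves
\eqref{eq:inner}, and we put $\alpha_{l+1} = \Gamma(\beta_l, u_{l+1})$.

All $\alpha_l$ lie below $\chi_{i+2}(\alpha)$. We have
$N(\alpha_{l+1}) = O(N(\alpha_l) + N(\alpha) + \|u_{l+1}\|)$, so $N(\alpha_l)$ has an
elementary bound in $N(\alpha) + l$. Now let $w \in W_r$. Since
$r - w \geqslant 1/(\|r\|\,\|w\|)$ and $1 - q = \min\{1 - \kappa_0, \varepsilon/r\}$, we
have $w < u_l$ for some $l$ with an elementary bound in $\|r\| + |w|$. Then
$W_w \lhd \alpha_l$, and $\chi_{i+2}(\alpha) \to_{|w|} \alpha_l$ by $(\ddagger)$.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}(2)]
For each rational $r \geqslant 0$ we define $\gamma_r < \varphi_{2a+1}(0)$ with
$W_r \lhd \gamma_r$, by induction on the number of values of $b_0$ below $r$. If there
is no such value, let $\gamma = 0$. Otherwise let $\gamma = \gamma_c$ for the largest
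such value $c$. Every $w$ with $b_0(w) < r$ then satisfies $w \leqslant c$, and hence
$W_w \lhd \gamma$. So \cref{lem:descent} applies with $j = 0$ and
$\alpha = \gamma \oplus \|r\|$, and we put
$\gamma_r = \chi_{2a}(\gamma \oplus \|r\|)$. Only finitely many ordinals $\gamma$ occur
here, so $N(\gamma_r) = \|r\| + O(1)$.

Let $t \lhd \alpha$ mean $W_{[t]} \lhd \alpha$. After enlarging $P$ if necessary, the
ordinals $\gamma_{[t]}$ give (R1). The first part of \cref{lem:product} gives (R2).
Condition (R3) holds by the definition of $\lhd$, since $[v\sigma] \in W_{[u\sigma]}$
and the norm of $[v\sigma]$ is at most $|v\sigma|$. We have obtained a ranking below
$\varphi_{2a+1}(0)$, and \cref{lem:ranking} completes the proof.
\end{proof}

\section{Future Work}
\label{sec:future-work}

Measured by derivation lengths, piecewise linear WPOs have exactly the strength
$\varphi_\omega(0)$. This is above Peano arithmetic and strictly below simple
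termination. Two directions seem worth pursuing.

\subparagraph*{Finding algebras.}
\cref{prop:sound} concerns checking a given algebra. We have not implemented a search
for one, and the systems $\cR_k$ were designed for the lower bound. The construction
suggests a small extension of max/plus templates, namely the coefficient $\frac12$
together with the function $\m{up}_\cA$. It remains to be seen which existing
termination problems benefit from it.

\subparagraph*{Other decidable algebras.}
\cref{lem:ranking} does not depend on linearity, but \cref{lem:window} does. It would
be interesting to know whether a richer decidable class of simple monotone algebras on
a dense order, for instance one given by automata on digit expansions, lets WPOs
attain the full derivational complexity of simple termination.

\end{document}
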